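# Resonances of the Diffusion Least Mean Square Algorithm for Cyclostationary White Inputs: A Continued Fraction Law for the Number of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For stationary white inputs, a number of nodes proportional to the filter length stabilizes the diffusion least mean square (DLMS) algorithm with a fusion center at any normalized step-size below 2. This paper asks how many nodes are needed when the nodal input powers follow a common sinusoid. The question is answered within the independence-theory model of Eweda, Bershad and Bermudez, both for stability and for a prescribed convergence rate. For long filters, the number of nodes per tap is $\exp(2\sum_i a_{i+1}V_{q_i})$, up to a power of the last denominator used. Here $a_i$ and $q_i$ are the partial quotients and convergent denominators of the frequency, and $V_q$ is an explicit integral. Three further results are proved. 1) Each step-size has finitely many resonant frequencies, near which the requirement is exponential in the inverse detuning. 2) The performance of an infinite network can be approached at polynomial cost if and only if the partial quotients are bounded on average. 3) The requirement drops from exponential to linear in the filter length at a critical ratio of period to filter length.

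**KEYWORDS:** Adaptive Filters, Diffusion Algorithms, Cyclostationary Inputs, Mean-Square Stability, Continued Fractions

## 1 INTRODUCTION

Cooperation enlarges the stability range of an adaptive filter. Eweda, Bershad and Bermudez [1] quantified this for the DLMS algorithm with a fusion center (FC-DLMS). With $N$ taps and stationary white inputs, the normalized step-size can approach 2 as nodes are added, and the number of nodes needed is proportional to $N$. They also derived a mean square deviation (MSD) recursion for all rates of variation of the input power, but obtained DLMS stability bounds only for constant power. How many nodes are needed for their sinusoidal power model, and how does the answer depend on the frequency?

Models for cyclostationary white inputs are given in [2, 3] for a single filter and in [4, 5] for diffusion networks. Ref. [6] gives convergence conditions for more general cyclostationary signals. These works provide recursions or matrix conditions to be evaluated for a given input. The frequency is usually discussed by classifying the variation as slow, moderate or fast. To my knowledge, its effect on the stability boundary has not been determined.

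Two other lines of work are relevant. Lebedev and Finogenov [7] and Agarwal, Goel and Zhang [8] showed that the order of Chebyshev step-sizes controls the amplification of additive perturbations through partial products. In number theory, Bettin and Drappeau [9] showed that the logarithm of the largest Sudler product $\prod_{l\le k}|2\sin \pi l\alpha|$ is asymptotically a constant times the sum of the partial quotients of a rational $\alpha$, when their average is large (see [10, eq. (5)]). Aistleitner and Borda [10–12] refined this using Ostrowski blocks and cotangent sums, building on Lubinsky [13]. Section 4 and the Appendix adapt their technique. The products needed here have an arbitrary starting phase, two zeros and exponential damping. As a result, the single constant is replaced by weights that depend on the denominators.

The present paper shows that the FC-DLMS algorithm turns the largest transient gain of one tap into sustained growth of the MSD. It then evaluates that gain for every frequency. All results concern the recursion of [1], which rests on independence theory. No claim is made for a tapped delay line without that assumption.

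Section 2 states the problem. Section 3 relates the number of nodes to the transient gain. Section 4 derives the main result, eq. (25). Sections 5 and 6 treat resonances, limiting performance and slow variations. Section 7 gives an exact formula for a special case and a numerical example. Section 8 concludes.

## 2 FORMULATION OF THE PROBLEM

### 2.1 The Algorithm and the Input Model

Node $j$ observes a regressor $X_j(n)=[x_j(n),\dots,x_j(n-N+1)]^T$, with $N\ge2$, and a noisy output $d_j(n)$ of an unknown system. The fusion center estimate obeys

$$W(n+1)=W(n)+\sum_j c_j\mu_j\,[d_j(n)-X_j^T(n)W(n)]\,X_j(n),\tag{1}$$

where the weights $c_j$ and step-sizes $\mu_j$ are positive. The input samples have zero mean and are independent across nodes and time. Their kurtosis is $\psi_j$ and their power is

$$E\{x_j^2(n)\}=\beta_j\,p(\phi+n\alpha),\qquad p(\theta)=1+\cos2\pi\theta,\qquad 0<\alpha<1.\tag{2}$$

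Thus all nodes see the same modulation. The choice $\phi=-1/4$ gives [1, eq. (9)], but $\phi$ is arbitrary here. A rational frequency $\alpha$ gives a cyclostationary input, and an irrational one gives an almost cyclostationary input.

Put $\lambda_j=c_j\mu_j\beta_j$ and

$$\lambda=\sum_j\lambda_j,\qquad M=\frac{\lambda^2}{\sum_j\lambda_j^2},\qquad \psi=\frac{\sum_j\lambda_j^2\psi_j}{\sum_j\lambda_j^2},\qquad N_\psi=N+\psi-2.\tag{3}$$

For identical, uniformly weighted nodes, $M$ is the number of nodes and $\lambda$ is the normalized step-size. In general $M$ is at most the number of nodes. Hence no weighting avoids the lower bounds derived below.

Tap $i$ has phase $\theta_i(n)=\phi+(n-i+1)\alpha$ modulo 1. Write $p_i(n)=p(\theta_i(n))$. Let $K(n)$ be the vector of mean-square errors of the $N$ weights, so that its entries sum to the MSD. Eqs. (25)–(29) of [1] become

$$K(n+1)=B(n)K(n)+\Gamma(n),\tag{4}$$

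$$B_{ii}=(1-\lambda p_i)^2+\frac{\lambda^2}{M}(\psi-1)p_i^2,\qquad B_{ir}=\frac{\lambda^2}{M}p_ip_r\quad(i\ne r).\tag{5}$$

The bounded nonnegative vector $\Gamma(n)$ accounts for noise and system drift. The recursion is exact if the regressors are drawn independently at each instant. For a delay line it is the usual independence approximation.

### 2.2 The Required Number of Nodes

Let $\|\cdot\|$ be the maximum absolute column sum. For $0<\rho\le1$, define

$$R=\limsup_{n\to\infty}\|B(n-1)\cdots B(0)\|^{1/(2n)},\qquad M^*=\inf\{M>0:R<\rho\}.\tag{6}$$

The entries in (5) are nonnegative and nonincreasing in $M$. Thus $M^*$ is the threshold above which the MSD transient decays at a rate faster than $\rho^{2n}$. The case $\rho=1$ is mean-square stability. For constant power and $\rho=1$, [1, eq. (53)] gives

$$M^*=N_\psi\,\lambda/(2-\lambda).\tag{7}$$

It is assumed throughout that

$$1/2\le\lambda<2\rho\le2.\tag{8}$$

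Define $\eta=\ln(2\rho/\lambda)>0$, $\cos2\pi\gamma=(1-\lambda)/\lambda$ and $g(\theta)=\ln|2\sin\pi\theta|$. Then

$$f(\theta)\equiv\ln\frac{|1-\lambda p(\theta)|}{\rho}=g(\theta-\gamma)+g(\theta+\gamma)-\eta.\tag{9}$$

The logarithmic gain of one tap over $k$ steps is

$$S_k(\theta)=\sum_{l=0}^{k-1}f(\theta+l\alpha),\qquad S_0=0.\tag{10}$$

The range (8) has a simple meaning. Since $\int_0^1g=0$, the geometric mean of $|1-\lambda p|$ is $\lambda/2$. For irrational $\alpha$ and $\psi>1$, equidistribution applied to $\ln B_{ii}$ shows that $R>\lambda/2$ for every $M$. For $\lambda<1/2$, one has $1-\lambda p\ge1-p/2\ge0$, so the geometric mean is no smaller than at $\lambda=1/2$. Hence (8) runs from the fastest step-size of an infinite network up to its stability limit.

### 2.3 Continued Fraction Notation

Write $\alpha=[0;a_1,a_2,\dots]$, with convergents $h_i/q_i$. Here $q_{-1}=0$, $q_0=1$ and $q_{i+1}=a_{i+1}q_i+q_{i-1}$. Put $\delta_i=q_i\alpha-h_i$ and $\varepsilon_i=q_i|\delta_i|$. Whenever $a_{i+1}$ exists [14],

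$$\frac1{2q_{i+1}}\le|\delta_i|\le\frac1{q_{i+1}},\qquad a_{i+1}\le\frac1{\varepsilon_i}\le a_{i+1}+2.\tag{11}$$

At the last index of a rational number, $\delta_i=\varepsilon_i=0$. The symbol $Q=q_s$ denotes a convergent denominator with $Q\ge16$. The letter $C$ denotes absolute constants, which may change from line to line.

## 3 ANALYSIS OF THE MSD RECURSION

### 3.1 A Sufficient Number of Nodes

Split $B(n)/\rho^2$ into the diagonal matrix with entries $e^{2f(\theta_i(n))}$ and a remainder. Since $p\le2$ and $\lambda/\rho<2$, the remainder has norm at most $\chi=16N_\psi/M$.

Let $z_k=\sup_\theta e^{2S_k(\theta)}$ and $Z=\sum_{k\ge0}z_k$. Expand a product of $n$ consecutive matrices $B/\rho^2$ according to the positions of the remainders. For every starting time, its norm is at most

$$\sum_{j=0}^n\chi^j\sum_{k_0+\dots+k_j=n-j}z_{k_0}\cdots z_{k_j}.$$

If $\chi Z<1$, these bounds have the finite sum $Z/(1-\chi Z)$ over $n$. One of them is then below 1, which implies $R<\rho$. Therefore

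$$M^*\le16N_\psi Z.\tag{12}$$

For $\lambda<1$, stability can be guaranteed without knowing the frequency. Column $r$ of $B(n)$ has sum at most $1-cp_r(n)$, where $c=2\lambda(1-\lambda-\lambda N_\psi/M)$. If $c>0$, column $r$ of $B(n+1)B(n)$ has sum at most

$$1-c\,[\,p_r(n)+B_{rr}(n)p_r(n+1)\,].$$

The bracket is a continuous, strictly positive function of the phase. Hence

$$M^*\le N_\psi\,\lambda/(1-\lambda)\qquad\text{for }\rho=1,\ \lambda<1\text{ and every }\alpha.\tag{13}$$

Section 5.1 shows that no frequency-independent bound linear in $N$ exists for $\lambda>1$.

### 3.2 A Necessary Number of Nodes

Suppose that $N\ge Q$ and that, for some $k\ge0$, $S_k\ge G_0$ on a closed arc of length $16/Q$. Remove from this arc the open $1/Q$-neighborhoods of the zeros of $p(\theta-\alpha)$ and $p(\theta+k\alpha)$. At most three arcs remain, with total length at least $12/Q$. One of them, $J$, has length at least $4/Q$. On $J$ both powers are at least $8/Q^2$, since $p\ge8d^2$ at distance $d$ from its zero.

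Because $|\alpha-h_s/Q|\le Q^{-2}$, the phases of any $Q$ consecutive taps lie within $1/Q$ of distinct points of a grid of spacing $1/Q$. At least two of them lie in $J$. Thus, at every instant, at least $2\lfloor N/Q\rfloor-1\ge N/(2Q)$ taps other than any given tap have phase in $J$.

A column sum of $B(n-1)\cdots B(0)$ is a sum of nonnegative weights of paths through the taps. Start at a tap with positive power, and retain only the paths that repeat the following cycle:

1. Jump to a different tap whose phase $\theta$ after the jump lies in $J$.
2. Stay at that tap for $k$ steps.

The jump contributes $(\lambda^2/M)\,p(\theta-\alpha)$, apart from the power of the tap being left. The stay contributes at least $\rho^{2k}e^{2G_0}$. The next departure contributes $p(\theta+k\alpha)$. Since $\lambda/\rho\ge1/2$, each cycle multiplies the total weight by at least

$$\rho^{2(k+1)}\cdot\frac N{2Q}\cdot\frac1{4M}\cdot\frac{64}{Q^4}\,e^{2G_0}.$$

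If the factor multiplying $\rho^{2(k+1)}$ is at least 1, then $R\ge\rho$. Therefore

$$M^*\ge8NQ^{-5}e^{2G_0}.\tag{14}$$

Eq. (14) describes the mechanism of instability. A single tap eventually loses any gain it acquires. However, gradient noise passes a fraction of order $1/M$ of its peak error to other taps, which are just entering their amplifying phase.

## 4 DEPENDENCE ON THE FREQUENCY OF THE POWER VARIATION

### 4.1 Gain Associated with One Denominator

The identity $\sum_{l=0}^{q-1}g(\theta+l/q)=g(q\theta)$ shows that, at a reduced frequency $h/q$, one has $S_q(\theta)=F_q(q\theta)$, where

$$F_q(y)=g(y-q\gamma)+g(y+q\gamma)-q\eta=\ln\!\big[2e^{-q\eta}\,|\cos2\pi y-\cos2\pi q\gamma|\big].\tag{15}$$

Define

$$V_q=\int_0^1\ln\max\Big\{1,\ 2\Big(\frac{\lambda}{2\rho}\Big)^{q}\big(|\cos2\pi q\gamma|+\cos2\pi y\big)\Big\}\,dy.\tag{16}$$

Both $F_q$ and $V_q$ are at most $\ln4$.

The function $F_q$ is positive on at most two arcs, centered at $0$ and $1/2$. An empty arc is regarded as a point. By (15), one arc $I_q$ has integral $V_q$ and the other has integral $V'\le V_q$. The two gaps between them are mirror images, each with integral $-\Omega$. Since $V_q+V'-2\Omega=-q\eta<0$, it follows that $\Omega\ge V'$.

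Take an interval of length at most 1 and trim the ends on which $F_q\le0$. What remains contains zero, one or two gaps. Its integral is at most $V_q$, $V_q+V'-\Omega$ or $V_q+V'-2\Omega$, respectively. Hence

$$\int_YF_q\le V_q\qquad\text{for every interval }Y\text{ with }|Y|\le1.\tag{17}$$

Now let $\alpha$ be arbitrary. Put $U_i(\theta)=\sum_{l=0}^{q_i-1}g(\theta+l\alpha)$ and $d=\operatorname{dist}(q_i\theta,\mathbb Z)$. The Appendix proves that

$$U_i(\theta)\le C+C\varepsilon_i\ell_i\qquad\text{for all }\theta,\tag{18}$$

$$|U_i(\theta)-g(q_i\theta)|\le C\varepsilon_i(\ell_i+1/d)\qquad\text{if }d\ge2\varepsilon_i>0,\tag{19}$$

where $\ell_i=1+\sum_{t=0}^{i-1}2^{-t/2}\ln(1+a_{i-t})$.

Set $E_i=\ell_i+\ln(1+a_{i+1})$. Since $Q\ge a_1\cdots a_s$ and $Q\ge2^{(s-1)/2}$,

$$\ell_s+\sum_{i<s}E_i\le C\ln Q.\tag{20}$$

Fix $i<s$ and drop the index from $q_i,\delta_i,\varepsilon_i$. Consider a run of $b\le a_{i+1}$ consecutive blocks of $q$ steps. By (9),

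$$S_{bq}(\theta)=-bq\eta+\sum_{\pm}\sum_{m=0}^{b-1}U_i(\theta+m\delta\pm\gamma).$$

The points $y_m=q\theta+mq\delta$, $0\le m\le b$, divide an interval $Y$ of length $b\varepsilon\le1$ into cells of length $\varepsilon$. For each sign, compare the $m$-th term with the average of $g(y\pm q\gamma)$ over the $m$-th cell. Let $d_m=\operatorname{dist}(y_m\pm q\gamma,\mathbb Z)$.

- If $d_m\ge2\varepsilon$, then (19) and $|g'(t)|\le1/\operatorname{dist}(t,\mathbb Z)$ bound the absolute difference by $C\varepsilon(\ell_i+1/d_m)$. These bounds sum to at most $C\ell_i+C\ln(2/\varepsilon)\le CE_i$.
- At most $C$ indices have $d_m<2\varepsilon$. For these, (18) bounds the term from above, and the cell average is at least $\ln\varepsilon-C$. The term exceeds the average by at most $CE_i$.

Consequently,

$$S_{bq}(\theta)-\frac1\varepsilon\int_YF_q\le CE_i.\tag{21}$$

If $Y$ stays at distance at least $2\varepsilon$ from the singularities of $F_q$, the second case does not occur. Then (21) also holds in absolute value.

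### 4.2 Upper Bound on the Total Gain

Define

$$G=\sum_{i=0}^{s-1}a_{i+1}V_{q_i}.$$

Successive division writes any $k<Q$ as $\sum_{i<s}b_iq_i$ with $0\le b_i\le a_{i+1}$. Apply (21), (17) and (11) to each run, and sum using (20). This gives

$$S_k(\theta)\le G+C\ln Q\qquad\text{for all }\theta\text{ and }0\le k<Q.\tag{22}$$

For one block of length $Q$, eqs. (18) and (20) give

$$S_Q(\theta)\le-\eta Q+C\ln Q.\tag{23}$$

### 4.3 Attainment of the Total Gain

The gains of all the denominators can be collected along one trajectory. Call $i<s$ active if $|I_{q_i}|\ge37\varepsilon_i$. For an inactive index, (11) gives $a_{i+1}V_{q_i}\le37\ln4$, and we set $b_i=0$. For an active index, set

$$b_i=\lfloor|I_{q_i}|/\varepsilon_i\rfloor-36\le a_{i+1}.$$

There is an interval $Y_i^0$ of length $32\varepsilon_i$ with the following property. If a run of $b_i$ blocks starts with $y_0\in Y_i^0$ modulo 1, then its interval $Y$ lies in $I_{q_i}$ at distance at least $2\varepsilon_i$ from the ends. Such a $Y$ omits a length of at most $37\varepsilon_i$ from $I_{q_i}$. By (11) and the two-sided form of (21), the run has gain at least $a_{i+1}V_{q_i}-CE_i$.

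Concatenate the runs in increasing order of $i$, and let $k_i=\sum_{j<i}b_jq_j$. Run $i$ starts correctly if

$$q_i(\theta+k_i\alpha)\in Y_i^0\pmod 1.$$

This condition selects a $1/q_i$-periodic family of intervals of $\theta$. Each has length $32|\delta_i|$, which lies between $16/q_{i+1}$ and $1/q_i$.

An interval selected by an earlier active index has length at least $16/q_i$. It therefore contains a whole interval of the $i$-th family. By induction, all the conditions hold on a common interval of length at least $16/Q$. If no index is active, any interval will do. Summing the gains with $k=k_s$ yields

$$S_k(\theta)\ge G-C\ln Q\qquad\text{on an arc of length }16/Q.\tag{24}$$

### 4.4 The Continued Fraction Law

By (23), there is an absolute constant $C_0$ such that $\eta Q\ge C_0\ln Q$ implies $S_Q\le-1$. Eq. (22) then gives $Z\le Q^Ce^{2G}$. Inserting this in (12), and (24) in (14), proves the main result:

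$$\boxed{\;N\,Q^{-C}\exp\Big(2\sum_{i=0}^{s-1}a_{i+1}V_{q_i}\Big)\ \le\ M^*\ \le\ N_\psi\,Q^{C}\exp\Big(2\sum_{i=0}^{s-1}a_{i+1}V_{q_i}\Big).\;}\tag{25}$$

*Here $Q=q_s\ge16$ is any convergent denominator of $\alpha$. The lower bound holds when $N\ge Q$. The upper bound holds when $\eta Q\ge C_0\ln Q$. The constants do not depend on $\alpha,\phi,N,\psi$, or on $\lambda,\rho$ in the range (8).*

For a reduced frequency $\alpha=h/T$, one may take $Q$ to be the period $T$. Changing $h$ only permutes the power values within a period, so it does not change the convergence rate of the mean weights. Eq. (25) shows that it can change $M^*$ exponentially. The kurtosis enters only through the factor $N_\psi$.

## 5 RESONANCES AND LIMITING PERFORMANCE

### 5.1 Behavior at a Fixed Step-Size

Fix $\lambda,\rho,\psi$, and put

$$A_q=\max_y e^{F_q(y)}=2\Big(\frac\lambda{2\rho}\Big)^q(1+|\cos2\pi q\gamma|).\tag{26}$$

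Call a reduced fraction $h/q$ resonant if $A_q\ge1$. This requires $q\le(\ln4)/\eta$, so there are finitely many resonant fractions in $[0,1]$. Also, $V_q>0$ if and only if $A_q>1$.

Every nonresonant frequency has some $k\ge1$ with $z_k<1$. For a fraction, take $k=q$. For an irrational number, use (23) with $Q$ large. Since $z_k$ is continuous in $\alpha$ and $z_{k+l}\le z_kz_l$, the sum $Z$ is bounded near such a frequency. By (12), every compact set of nonresonant frequencies has a constant $C'$ such that

$$M^*\le C'N_\psi\qquad\text{for all }N\text{ and }\phi.\tag{27}$$

Now let $A_q>1$ and $0<\Delta=|\alpha-h/q|<1/(2q^2)$. By Legendre's criterion [14], $h/q$ is a convergent $h_i/q_i$. Eq. (11) gives $a_{i+1}=1/(q^2\Delta)+O(1)$ and $1/(2q\Delta)\le q_{i+1}\le1/(q\Delta)$. The earlier terms of $G$ are bounded in terms of $q$. Hence (25) with $Q=q_{i+1}$ yields

$$\ln\frac{M^*}N=\frac{2V_q}{q^2\Delta}+O\Big(\ln\frac1\Delta\Big)\qquad\text{as }\Delta\to0,\text{ uniformly for }N\ge\frac1{q\Delta}.\tag{28}$$

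For stability with $1<\lambda<2$, eq. (26) gives $A_1=A_2=2\lambda-1$ and $A_3=(3\lambda-2)^2/4$. The resonances at $0$, $1/2$ and $1$ therefore appear as soon as $\lambda>1$. Those at $1/3$ and $2/3$ appear for $\lambda>4/3$.

At detuning $\Delta=1/(qN)$, the requirement (28) is exponential in $N$. This happens even near $\alpha=1/2$, the fastest possible variation of the power.

### 5.2 Cost of Approaching the Infinite Network

Fix an irrational $\alpha$, and let $m=\limsup_{N\to\infty}M^*/N$ be the number of nodes per tap. It is finite by (27). Let $\eta$ decrease continuously to zero, and put $L=\ln(1/\eta)$. This covers both $\lambda\uparrow2$ at $\rho=1$ and $\rho\downarrow\lambda/2$ at fixed $\lambda$. Write $\Sigma_n=a_1+\dots+a_n$.

Suppose that $\Sigma_n=O(n)$. Take the first $Q=q_s\ge\eta^{-2}$. Then $s=O(L)$ and $Q\le(a_s+1)\eta^{-2}$, so both $\ln Q$ and $G$ are $O(L)$. The upper bound in (25) applies for small $\eta$ and gives $\ln m\le O(L)$.

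For the converse, take the first $q_s>1/(2\eta)$. Since $2e^{-1/2}>1$, eq. (16) gives $V_{q_i}\ge v_0$ for all $i<s$, with an absolute $v_0>0$. Hence

$$\ln m\ge2v_0\Sigma_s-C\ln q_s.$$

The inequality of the means gives $L-\ln2<\ln q_s\le s\ln(1+\Sigma_s/s)$. Thus $\ln m/L\to\infty$ along any sequence on which $\Sigma_s/s\to\infty$. Every large $s$ occurs for some $\eta$. It follows that

$$m\text{ is bounded by a power of }1/\eta\iff a_1+\dots+a_n=O(n).\tag{29}$$

Every quadratic irrational satisfies this condition. However, $\Sigma_n/n\to\infty$ for almost every $\alpha$ [15]. For almost every frequency, therefore, the number of nodes per tap needed for stability grows faster than every power of $1/(2-\lambda)$. For constant power, (7) grows only as $1/(2-\lambda)$.

The typical cost can be found exactly at the fastest step-size $\lambda=1/2$, where the limiting rate is $\rho=1/4$. Here $\gamma=0$ and $V_q=v(q\eta)$, with

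$$v(t)=\int_0^1\ln\max\{1,4e^{-t}\cos^2\pi y\}\,dy.$$

This function is continuous and nonincreasing. Its value at zero is $\mathrm{Vol}/\pi$, where $\mathrm{Vol}=4\pi\int_0^{5/6}g\approx2.02988$ is the hyperbolic volume of the figure-eight knot complement [10].

Two classical facts are needed [15]. Lévy's theorem states that $n^{-1}\ln q_n\to\pi^2/(12\ln2)$ almost everywhere. Khinchin's theorem states that $\Sigma_n/(n\ln n)\to1/\ln2$ in Lebesgue measure.

Fix $0<\kappa<1/2$, and let $n_\pm=\lfloor(1\pm\kappa)(12\ln2)L/\pi^2\rfloor$. Outside a set of $\alpha$ whose measure tends to zero,

$$\eta q_{n_-}\le\eta^{\kappa/2},\qquad \eta q_{n_+}\ge\eta^{-\kappa/2},\qquad \ln q_{n_+}\le2L.$$

Thus (25) applies with $Q=q_{n_+}$, and $v(\eta^{\kappa/2})\Sigma_{n_-}\le G\le v(0)\Sigma_{n_+}$. Applying Khinchin's theorem and letting $\kappa\to0$ gives

$$\frac{\ln m}{L\ln L}\ \longrightarrow\ \frac{24\,\mathrm{Vol}}{\pi^3}\approx1.571\qquad\text{in measure over }\alpha.\tag{30}$$

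This is the counterpart of the law of large numbers for knot invariants in [9].

## 6 BEHAVIOR FOR MODERATE AND SLOW POWER VARIATIONS

Let $\alpha=1/T$, and fix $\lambda,\rho,\psi$ with $A_1>1$. This means that $\lambda>1$ or $\rho<1$. For large $T\le N$, eq. (25) gives $\ln(M^*/N)=2V_1T+O(\ln T)$.

For $T>N$, the taps cover only part of a period, so the error cannot jump to an arbitrary phase. For $0<w\le1$, define

$$f_w(\theta)=\max_{0\le u\le w}f(\theta-u),\qquad\Lambda(w)=\int_0^1f_w(\theta)\,d\theta.\tag{31}$$

The function $f_w(\theta)$ is finite and jointly continuous, because $e^f$ is continuous with finitely many zeros per period. The function $\Lambda$ is nondecreasing, with $\Lambda(0^+)=-\eta<0$ and $\Lambda(1)=\ln A_1>0$.

The zero of $\Lambda$ is unique. Indeed, if $w<w'$, then $f_{w'}(\theta)\ge f_w(\theta-t)$ for $0\le t\le w'-w$. Equality of $\Lambda(w)$ and $\Lambda(w')$ would force $f_w$ to be constant, and hence equal to $\ln A_1$. Denote the zero by $1/\tau_c$.

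### 6.1 Periods Above the Critical Value

Let $T\ge\tau N$ with $\tau>\tau_c$, and put $w=1/\tau$. All tap phases lie in $[\theta_1(n)-w,\theta_1(n)]$. The splitting of Section 3.1 gives

$$\|B(n)\|/\rho^2\le e^{2f_w(\theta_1(n))}+\chi.$$

Since $\Lambda(w)<0$, one has $\int_0^1\ln(e^{2f_w}+\chi)<0$ for a small fixed $\chi$. The Riemann sum over a period is then negative for large $T$, and so $R<\rho$. Therefore

$$M^*=O(N)\qquad\text{as }N\to\infty,\text{ uniformly for }T\ge\tau N,\quad\text{if }\tau>\tau_c.\tag{32}$$

### 6.2 Periods Below the Critical Value

Let $N\le T\le\tau N$ with $\tau<\tau_c$. Choose $w$ strictly between $1/\tau_c$ and $1/\tau$, and put $\kappa=\Lambda(w)/2>0$. For large $N$, $wT\le N-1$.

For an integer $\nu$, let $u_l$ attain the maximum in (31) at $\theta=l/\nu$. The function $e^f$ is uniformly continuous and $e^{f_w}$ is bounded away from zero. Hence $\nu$ can be fixed so that

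$$f(\theta-u)\ge f_w(\theta)-\kappa\qquad\text{if }|\theta-l/\nu|\le2/\nu\text{ and }|u-u_l|\le1/\nu.$$

Consider the periodic path that moves to tap $1+\lfloor u_lT\rfloor$ when $\theta_1(n)$ enters $[l/\nu,(l+1)/\nu)$. Make each jump at one of the first three instants in that arc. Each of the two taps is closer than $1/(2T)$ to the zero of $p$ at no more than one of these instants. The jump can therefore be made with both powers at least $2/T^2$, and it has weight at least $\rho^2/(MT^4)$.

There are at most $\nu$ jumps per period. For $M\ge1$, the weight of the path over one period is thus at least

$$\rho^{2T}e^{2\kappa T-o(T)}(MT^4)^{-\nu}.$$

For $M=e^{\kappa T/\nu}$ and large $N$, this exceeds $\rho^{2T}$. Together with the upper bound in (25), this gives

$$\ln M^*=\Theta(N)\qquad\text{as }N\to\infty,\text{ uniformly for }N\le T\le\tau N,\quad\text{if }\tau<\tau_c.\tag{33}$$

Eqs. (32) and (33) place a sharp boundary between moderate and slow variations. The slow-variation recursion [1, eq. (42)] assigns the same power to all taps. It corresponds to $w=0$ and cannot display the exponential regime.

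## 7 EXACT EVALUATION AND NUMERICAL EXAMPLE

Let $\alpha=h/T$ be reduced, let $T$ divide $N$, and take $\psi=2$ and $\rho=1$. Put $P_l=p(\phi+l\alpha)$ and $D_l=(1-\lambda P_l)^2$, with $l$ taken modulo $T$. Assume that $\prod_lD_l<1$.

Let $\bar K_l(n)$ be the sum of the entries of $K(n)$ over the $N/T$ taps whose phase is $\phi+l\alpha$. The homogeneous part of (4) becomes time invariant:

$$\bar K_{l+1}(n+1)=D_l\bar K_l(n)+\frac{\lambda^2N}{MT}P_l\sum_rP_r\bar K_r(n).$$

Its matrix has the form $\mathcal A+\mathbf u\mathbf v^T$, where all entries are nonnegative and $\mathcal A$ has spectral radius below 1. By the Neumann series, it is stable if and only if $\mathbf v^T(I-\mathcal A)^{-1}\mathbf u<1$. Hence

$$M^*=\frac{\lambda^2N}{T}\sum_{l=0}^{T-1}P_l\zeta_l,\qquad\text{where }\zeta_{l+1}=D_l\zeta_l+P_l,\quad\zeta_T=\zeta_0.\tag{34}$$

Table 1 evaluates (34) for $N=T=32$, $\phi=-1/4$ and $\lambda=1.5$. The resonant denominators at this step-size are 1, 2 and 3. All five sinusoids take the same 32 power values, in different orders.

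**Table 1: Number of nodes required for mean-square stability, from (7) and (34).**

| Frequency $\alpha$ | Partial quotients | Nearby resonance | $M^*$ |
|---|---|---|---|
| constant power | – | – | $96$ |
| 7/32 | 4, 1, 1, 3 | none | $3.2\times10^2$ |
| 13/32 | 2, 2, 6 | none | $4.0\times10^2$ |
| 15/32 | 2, 7, 2 | 1/2 | $1.7\times10^3$ |
| 11/32 | 2, 1, 10 | 1/3 | $2.3\times10^3$ |
| 1/32 | 32 | 0 | $7.8\times10^6$ |

Since (5) increases with $\psi$, these values are lower bounds for Gaussian inputs and upper bounds for uniformly distributed inputs.

When $N\alpha$ is an integer, the power averaged over the taps is constant. The normalized DLMS model [1, eqs. (63)–(68)] then also has the form (4)–(5), with $\lambda_j=c_j\xi_j/N$, where $\xi_j$ is the nodal step-size. Eqs. (25) and (34) apply to that model as well.

## 8 CONCLUSIONS

The number of nodes required by the FC-DLMS model for a common sinusoidal input power is governed by the continued fraction of the frequency through (25). The analysis supports the following conclusions. 1) Below normalized step-size 1, a number of nodes proportional to $N$ gives stability at every frequency. 2) Between 1 and 2, this remains true away from finitely many rational frequencies, while near each one with $V_q>0$ the requirement is exponential in the inverse detuning. 3) A prescribed convergence rate obeys the same law, including at the fastest step-size. 4) At an irrational frequency, the infinite-network limit has polynomial cost exactly when the partial quotients are bounded on average. 5) For $\alpha=1/T$, the requirement changes from exponential to linear in $N$ at $T/N=\tau_c$.

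The exponent of $Q$ in (25) has not been determined. Nodes with different modulations, and the delay line without independence theory, are not covered.

## APPENDIX

**Proof of (18) and (19)**

Drop the index from $q_i,h_i,\delta_i,\varepsilon_i$. Write $q\theta=j_0+u$, where $j_0$ is an integer and $-1/2<u\le1/2$. Then $d=|u|$.

Modulo 1, the points $\theta+lh/q$, $0\le l<q$, are the numbers $t_j=(j+u)/q$ that lie in $(-1/2,1/2]$. The correspondence is $lh\equiv j-j_0\pmod q$. Since $hq_{i-1}\equiv\pm1\pmod q$, the actual points $\theta+l\alpha$ are $t_j+e_j$, where

$$e_j=\delta\,\operatorname{frac}\big(\pm(j-j_0)\omega\big),\qquad\omega=q_{i-1}/q_i,\qquad|e_j|\le\varepsilon/q.\tag{35}$$

The first step is to bound $\sum_{j\ne0}e_j/j$. This sum is empty if $q=1$. Otherwise $\omega=[0;a_i,\dots,a_1]$. Its convergent denominators $r_0,\dots,r_i$ satisfy $r_t\ge2^{(t-1)/2}$ and $r_i=q$.

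Put $\sigma_j=\operatorname{frac}(\pm(j-j_0)\omega)-1/2$. Any $r_t$ consecutive values of $\sigma_j$ have a sum of modulus at most $C$. This is the Denjoy–Koksma inequality for the sawtooth. It holds because the arguments lie within $1/r_t$ of an equally spaced grid, the grid sum is bounded, and only a bounded number of points cross the jump.

Successive division writes each $n<q$ as $\sum_{t<i}b_tr_t$, with $b_t\le\min(a_{i-t},n/r_t)$. Therefore any $n$ consecutive values have a sum of modulus at most

$$C\sum_{t:\,r_t\le n}\min(a_{i-t},n/r_t).$$

Sum by parts, separately over positive and negative $j$, and use

$$\sum_{n\ge r}n^{-2}\min(a,n/r)\le Cr^{-1}\ln(1+a).$$

This gives $|\sum_{j\ne0}\sigma_j/j|\le C\ell_i$. The numbers of positive and negative indices differ by at most two, so $|\sum_{j\ne0}1/j|\le C$. Hence $|q\sum_{j\ne0}e_j/j|\le C\varepsilon\ell_i$.

For $j\ne0$, one has $g'(t_j)=\pi\cot\pi t_j=q/j+O(1+q/j^2)$. With (35) and $\varepsilon\le1$, it follows that

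$$\Big|\sum_{j\ne0}e_jg'(t_j)\Big|+\sum_{j\ne0}\frac{e_j^2}{t_j^2}\le C\varepsilon\ell_i.\tag{36}$$

Suppose that $d\ge2\varepsilon>0$. Then $|e_j|\le|t_j|/2$ for all $j$, and Taylor's formula gives

$$g(t_j+e_j)-g(t_j)=e_jg'(t_j)+O(e_j^2/t_j^2).$$

The term $j=0$ is $O(\varepsilon/d)$. Since $\sum_jg(t_j)=g(q\theta)$, eq. (36) proves (19).

For general $\theta$ and $j\ne0$, apply $\ln|x|\le(x^2-1)/2$ to $x=\cos\pi e_j+\sin\pi e_j\cot\pi t_j$. This gives

$$g(t_j+e_j)-g(t_j)\le e_jg'(t_j)+Ce_j^2/t_j^2.$$

Also,

$$\sum_{j\ne0}g(t_j)=\ln\left|\frac{\sin\pi u}{\sin(\pi u/q)}\right|\le\ln q,\qquad g(t_0+e_0)\le\ln\frac{3\pi}q,$$

where the ratio is interpreted by continuity at $u=0$. Adding these bounds and using (36) proves (18).
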